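# Exponential Entanglement Advantage in Sensing a Single Observable of a Stationary Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known exponential advantages of an entangled idler in sensing classical fields rest on a query that is posed after the data are taken. If the query is announced first, squeezed light answers it. We show that an exponential advantage also holds for one fixed observable, the energy that a stationary signal deposits in a time window. Let $K$ be the squared ratio of the shot noise of this energy to the resolution at which its distribution is probed. For bright multimode signals, we prove that the optimal acquisition time without an idler is $e^{(1+o(1))K}$ windows. The lower bound allows unlimited probe energy, probes entangled across the acquisition, and a receiver with unlimited quantum memory, yet vacuum probes and photon counting attain it. Two-mode squeezing $r$ divides the exponent by $\cosh 2r$. We then classify time-integrated polynomial observables without linear term. Either the observable depends on a single quadrature, or measuring the outputs one at a time takes exponential time, even for signals of bounded amplitude. Both lower bounds hold at constant accuracy and already apply to testing between two known signals.

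## I. Introduction

A fluctuating field is often characterized by reducing each time window to one number and asking how that number is distributed. The standard example in optics is the integrated intensity, or energy, $W$. Photon counting returns a Poisson variable with mean $W$ [1], which blurs all structure finer than the shot noise $\sqrt W$. That structure can be recovered by inversion [2], at the exponential cost familiar from deconvolution [3]. For weak displacements of unknown phase, nonclassical probes improve on the vacuum without any ancilla [4,5]. One may ask whether they also remove this cost for a bright signal spread over many modes.

Quantum learning theory suggests that an idler could be decisive. Oh *et al.* [6] proved that an idler exponentially reduces the number of samples needed to learn the characteristic function of a random displacement, and this advantage has been observed [7]. Park and Oh [8] extended the separation to the time spent monitoring one stationary signal, at accuracy $O(1/n)$ for windows of $n$ modes.

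In these results, and in the matched-filtering separation of Ref. [9], the difficulty comes from a query revealed after the measurement. Each query concerns one quadrature, so a sensor that knows it in advance needs no idler. Exponential separations for prescribed targets have instead restricted the competing sensor, for example to classical light [9], to Gaussian or memoryless operation [10], or to limited squeezing [11]. For one prescribed Fourier component, the gap to Gaussian sensors closes when photons are counted on average [12]. This leaves open whether an ordinary observable, chosen before the experiment, can require an idler.

Here we show that the energy is such an observable, and we determine its exact idler-free exponent. We then show that the same holds for essentially every nonlinear polynomial observable of both quadratures, against a class of protocols containing all those of Ref. [8]. In both cases, the quadrature that must be measured is set by the gradient of the observable at the current signal. It is therefore unknown when the probe is prepared, even if the signal law is known.

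The closest finite-dimensional precedent is data hiding in the parity of a number of singlets [13]. Multiplying a single-bin bias over many bins follows the same principle. The lower bounds for collective measurements in Refs. [14,15] limit the number of copies measured jointly, whereas our bound for the energy does not. From Ref. [8] we take the sensing model, the renewal process and its coupling, and the idea of guard components against effective idlers.

## II. Setup

### A. Signal and temporal modes

We use the model of Ref. [8], with the bin duration as the unit of time. A strictly stationary complex field $\xi(t)$ of finite mean power acts on the mode of bin $j$ by the displacement

$$
D(X_j)=e^{X_ja_j^\dagger-\bar X_ja_j},\qquad X_j=\int_j^{j+1}\xi(t)\,dt .
$$

A window consists of $n$ bins and has duration $T=n$. One realization is monitored for a time $T_{\rm tot}$.

Let $\beta_{\rm mix}(k)$ be the total variation distance (TVD) between the joint law of two windows $k$ steps apart and the product of their laws. We call a signal *admissible* if

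$$
\tau_{\rm dep}:=4T\sum_{k\ge1}\beta_{\rm mix}(k)\le 34\,T .
$$

### B. Learning one observable

Fix a real polynomial $g$ in $\operatorname{Re}\alpha$ and $\operatorname{Im}\alpha$ with $g(0)=0$. The observable is

$$
A=\sum_{j=0}^{n-1}g(X_j),
$$

and $g(\alpha)=|\alpha|^2$ gives the energy $W$ in photons. We consider two tasks, each to be solved with probability at least $2/3$.

*Energy statistics at resolution $1/\lambda$.* For a known $\lambda>0$, estimate $\varphi(\lambda)=\mathbb E\,e^{i\lambda W}$ to accuracy $1/25$. The signal belongs to the class $\mathcal S(\lambda,K)$ of admissible signals with

$$
\mathbb E\,e^{\lambda^2W}\le e^K. \tag{1}
$$

If $W\le\overline W$ always, then (1) holds with $K=\lambda^2\overline W$, the squared ratio of shot noise to resolution.

*The law of $A$.* Output a distribution within Wasserstein-1 distance $\Delta$ of the law of $A$. The signal belongs to the class $\mathcal B(\xi_{\max})$ of admissible signals with $|\xi(t)|\le\xi_{\max}$.

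### C. Sensing protocols

We prove lower bounds for two classes. Neither restricts energy or non-Gaussianity, and the protocol may be designed for the signals under test.

An **idler-free protocol with collective readout** proceeds in rounds. In each round, a transmitter prepares any joint state of any number of consecutive bins, sends it all through the signal, and keeps no quantum system. A receiver with unlimited quantum memory applies any operation to the outputs received so far. Its classical messages determine the length and state of the next round. A single round may cover the whole acquisition.

A **protocol with single-bin readout** may keep any quantum memory, entangle it with the probes, and process or measure it at any time. Its only restriction is that each output is measured on its own, by a POVM chosen from the classical record. This class contains both the sequential and the temporally entangled protocols of Ref. [8].

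## III. Entanglement-assisted sensing

In every bin we prepare a two-mode squeezed vacuum with parameter $r$ and protect the idler. To sense the energy, we undo the squeezing and count photons in both arms, as in an SU(1,1) interferometer [16,17]. Given the signal, the total count $C$ in a window is Poisson with mean $W\cosh2r$. We average over windows the statistic

$$
\Big(1+\frac{i\lambda}{\cosh 2r}\Big)^{C}. \tag{2}
$$

For general $g$ we use the Bell measurement of Refs. [6,8]. It returns $Y_j=X_j+\Xi_j$, where the $\Xi_j\sim\mathcal{CN}(0,e^{-2r})$ are independent circular Gaussians.

**Theorem 1 (Sufficient times).**

(a) *For every $r\ge0$, the statistic (2) solves the energy task on $\mathcal S(\lambda,K)$ in time*

$$
T_{\rm tot}=T\left\lceil1875\left(e^{K/\cosh2r}+34\right)\right\rceil .
$$

(b) *For fixed $g$, $\Delta$ and $\xi_{\max}$, Bell readout with $r=\log n+O(1)$ learns the law of $A$ on $\mathcal B(\xi_{\max})$ in time $O(n^2)\,T$.*

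The proof is in Appendix A. At $r=0$, part (a) is ordinary photon counting and uses no idler.

## IV. Limits of idler-free sensing

### A. The shot-noise limit for energy statistics

Our first main result is that no idler-free protocol improves the exponent of photon counting.

**Theorem 2 (Exact idler-free exponent).** *For every $0<\gamma<1$ there is $c>0$ with the following property. Suppose that*

$$
1/c\le K\le cn,\qquad \lambda^2n\le c .
$$

*Then $\mathcal S(\lambda,K)$ contains two signals whose values of $\varphi(\lambda)$ differ by more than $1/12$. Any idler-free protocol with collective readout that identifies each of them with probability at least $2/3$ needs*

$$
T_{\rm tot}\ge T\,e^{(1-\gamma)K}.
$$

*Hence, as $K\to\infty$ with $K/n\to0$ and $\lambda^2n\to0$, the optimal idler-free time for the energy task is $T\,e^{(1+o(1))K}$.*

The condition on $\lambda$ says that the resolution is coarser than $\sqrt n$, the shot noise of one photon per bin.

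### B. Which observables need an idler

The second main result covers general observables, with an amplitude bound that does not grow with $n$.

**Theorem 3 (Classification).** *Fix $g$ and $\Delta>0$.*

(a) *Suppose that $\det\nabla^2g$ does not vanish identically. Then there is $\xi_{\max}$ such that, for all large $n$, the class $\mathcal B(\xi_{\max})$ contains two signals whose laws of $A$ are more than $2\Delta$ apart. Any protocol with single-bin readout that identifies each of them with probability at least $2/3$ needs $T_{\rm tot}\ge2^nT$.*

(b) *Suppose that $g$ is a function of one quadrature. Then independent squeezed probes and homodyne detection learn the law of $A$ on any fixed $\mathcal B(\xi_{\max})$ in time $O(n^2)\,T$.*

*If $g$ has no linear term, exactly one of the two cases applies.*

The last sentence follows from the cylinder theorem of Hartman and Nirenberg [18]: a $C^2$ function on $\mathbb R^2$ with identically vanishing Hessian determinant equals $F(q)+c\,q'$ in suitable linear coordinates $q,q'$. Case (a) includes the energy, all higher intensity moments, and the quadrature correlation $\operatorname{Re}\alpha\operatorname{Im}\alpha$.

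### C. A pair of hard stationary signals

Both theorems use trains of pulses with random shapes. Each pulse carries $m=\lfloor n/40\rfloor$ amplitudes $\alpha_k$. Attached to $\alpha_k$ is a phase $\phi_k$ that equals or approximates $\lambda g(\alpha_k)+\phi_*$. Under the first signal, $\mathsf P_0$, the pairs $(\alpha_k,\phi_k)$ are independent and identically distributed. Put

$$
\Phi=\sum_k\phi_k,
$$

and choose the constant $\phi_*$ so that $\mathbb E_0\cos\Phi=0$. Under the second signal, $\mathsf P_1$, the law of each pulse is independently reweighted by $1+\cos\Phi$.

The distribution of $A$ thus acquires fringes of period $2\pi/\lambda$. A captured pulse contributes the same amount wherever it lies in the window. The fringes therefore survive stationary averaging, and the accuracy need not decrease with $n$.

### D. Hypothesis testing and the proof mechanism

A successful learner distinguishes $\mathsf P_0$ from $\mathsf P_1$, which requires a TVD of at least $1/3$ between the records. We bound this TVD in two ways.

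*The signal supplies its own query.* For Theorem 2, write $\alpha=b+y$ with $b$ bright and $y$ dim. The phase $\lambda|\alpha|^2$ then depends on $y$ mainly through the quadrature along $b$. The noise $y$ breaks entanglement, so the probe is in effect measured before $b$ is known. Its mean squared response at the random frequency $\lambda b$ is then essentially no larger than that of the vacuum. A supermartingale accumulates these responses under feedback.

*Curvature flattens the spectrum.* For Theorem 3, a nondegenerate Hessian makes the Fourier transform of $e^{i\lambda g}$, weighted by an amplitude density of area $M$, uniformly of order $1/M$. We show that measuring the output separately from the memory can amplify this by at most about $M^{3/4}$. Each signal bin therefore multiplies the fringe contrast by a small constant.

### E. Comparison on the same signals

In the limit of Theorem 2, the optimal idler-free (IF) time and the entanglement-assisted (EA) time obey

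$$
\log\frac{T_{\rm tot,IF}}T=(1+o(1))K,\qquad
\log\frac{T_{\rm tot,EA}}T\le\frac{K}{\cosh2r}+O(1).
$$

Any fixed $r>0$ gives an exponential ratio. For $K=cn$ and $\lambda^2=c/n$, the hard signals have mean power $O(n)$, as in Ref. [8]. An idler and $O(n)$ photons per probe then reduce $e^{\Omega(n)}$ windows to $O(1)$.

The advantage also tolerates imperfections. A Bell readout with total additive Gaussian noise $\nu<1/2$, which may include loss, needs $O(e^{2\nu K})$ windows (Appendix A).

## V. Conclusion

An exponential advantage from entanglement requires neither a hidden parameter nor a delayed query. It appears in the distribution of the energy of a stationary signal. Without an idler, the resolution attainable at constant accuracy improves only as $\sqrt{\overline W/\log(T_{\rm tot}/T)}$ in the regime of Theorem 2, whatever the probe and receiver.

The bounds concern worst-case signals and a fixed set of temporal modes, and their constants are not optimized. Three cases are not covered: observables $F(q)+c\,q'$ with $F$ nonlinear and $c\ne0$; protocols that combine collective readout with a transmitter memory kept under feedback; and the exact exponent at resolutions finer than $\sqrt n$.

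## Appendix A: Entanglement-assisted upper bounds

*Theorem 1(a).* Undoing the squeezing leaves coherent states of moduli $|X_j|\cosh r$ and $|X_j|\sinh r$, which gives the stated Poisson law. Given the signal, the statistic (2) has mean $e^{i\lambda W}$ and second absolute moment $e^{\lambda^2W/\cosh2r}$. By Jensen's inequality and (1), the latter averages to at most $e^{K/\cosh 2r}$.

The counts are conditionally independent, so the covariance between windows $k$ steps apart is at most $2\beta_{\rm mix}(k)$ in modulus. The mean squared error over $N$ windows is therefore at most $(e^{K/\cosh2r}+34)/N$. Chebyshev's inequality finishes the proof.

*Noisy Bell readout.* If $\Xi_j\sim\mathcal{CN}(0,\nu)$, use the statistic

$$
(1+i\lambda\nu)^{-n}\exp\frac{i\lambda\sum_j|Y_j|^2}{1+i\lambda\nu}.
$$

Gaussian integration gives conditional mean $e^{i\lambda W}$ and conditional second absolute moment

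$$
(1-\lambda^2\nu^2)^{-n}\exp\frac{2\nu\lambda^2W}{1-\lambda^2\nu^2}.
$$

For fixed $\nu<1/2$, large $n$, $\lambda^2n\le1$ and $K\le n$, this averages to $O(e^{2\nu K})$.

*Theorems 1(b) and 3(b).* Project each $Y_j$ onto the disc of radius $\xi_{\max}$, where $g$ is Lipschitz, and output the empirical law of $\sum_jg(Y_j)$. Readout noise contributes $O(ne^{-r})$ to the mean Wasserstein error. The empirical distribution function of $A$ has pointwise variance at most $35/N$, and $A$ lies in an interval of length $O(n)$. Sampling therefore contributes $O(n/\sqrt N)$, and Markov's inequality proves Theorem 1(b). If $g$ depends on one quadrature, the same argument applies to squeezed homodyne readout of that quadrature. ∎

## Appendix B: Proof of the acquisition-time lower bounds

The proof has six steps.

1. Construct the stationary signals and separate their statistics.
2. Represent one idler-free round by classical random variables.
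3. Accumulate rounds in the presence of feedback.
4. Deduce Theorem 2.
5. Bound the contrast transmitted by one separately measured bin.
6. Deduce Theorem 3.

**Conventions.** Integrals over $\mathbb C$ use the measure $d^2\alpha/\pi$. Put $\omega(\alpha,u)=2\operatorname{Im}(\bar\alpha u)$, so that $D(u)D(\alpha)D(-u)=e^{i\omega(\alpha,u)}D(\alpha)$. For an operator $Y$, write

$$
\chi_Y(u)=\operatorname{Tr}[YD(u)],\qquad Y_z=D(z)YD(z)^\dagger .
$$

Then $\int Y_z\,dz=(\operatorname{Tr}Y)\,\mathbb I$, and $Y\mapsto\chi_Y$ is an isometry from Hilbert–Schmidt operators to $L^2$. For integrable $h$, the map $\Lambda_h(Y)=\int h(\alpha)Y_\alpha\,d\alpha$ multiplies $\chi_Y$ by $\hat h(u)=\int h(\alpha)e^{i\omega(\alpha,u)}d\alpha$.

For $s\ge1$, let $\Theta$ be the thermal state with mean photon number $(s-1)/2$, and let $\Theta[v]=\Theta^{1/2}D(v)\Theta^{1/2}$. We use two standard Gaussian formulas [19,20]. The first is the characteristic function of a two-mode squeezed vacuum:

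$$
\chi_{\Theta[v]}(u)=\exp\!\Big[-\tfrac s2\big(|u|^2+|v|^2\big)-\sqrt{s^2-1}\,\operatorname{Re}(\bar uv)\Big], \tag{B1}
$$

$$
\mathbb E_{v\sim\mathcal{CN}(0,\kappa)}D(\sqrt2\,v)=\frac1{1+\kappa}\Big(\frac{1-\kappa}{1+\kappa}\Big)^{a^\dagger a}. \tag{B2}
$$

### 1. The stationary signals

The pulse starts $t_e$ form a stationary renewal process. Each gap is $2T$ plus an exponential time of mean $T$, so the rate is $1/(3T)$. A *slot* is an interval of length $w=1/200$. A slot with amplitude $\alpha$ adds $\alpha/w$ to $\xi$ on that interval. The signal amplitudes $\alpha_0,\dots,\alpha_{m-1}$ are distributed as in Sec. IV C. All other amplitudes are independent and have the same law under both signals.

*Layout for Theorem 2.* Signal slots start at $t_e+2k$. *Filler* slots have $\mathcal{CN}(0,2)$ amplitudes and are placed as follows:

- in pairs starting at $t_e+2k+1\pm w$, for $0\le k\le m-2$;
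- singly, starting at $t_e+2(m-1)+j/2$ for every $j\ge1$ for which this time precedes $t_{e+1}$.

Consecutive slots start at most $1-w$ apart, so **every bin contains a whole slot**. A *cluster* is a signal slot, a single filler, or the interval spanned by a pair.

*Layout for Theorem 3.* Three adjacent slots with amplitudes $\zeta_k,\alpha_k,-\zeta_k$ start at $t_e+2k$, and there are no fillers. Each triple is a cluster. Different triples never meet the same bin.

In both layouts a pulse, not counting the single fillers, lasts at most $n/20$. A window meets at most one pulse. An acquisition meets at most

$$
N\le \frac{T_{\rm tot}}{2T}+2 \tag{B3}
$$

pulses. We pad it with discarded vacuum probes so that each of these is probed in full.

Call the window *clean* if it contains a whole pulse and none of its bin boundaries falls inside a cluster.

**Lemma 1.** *Both signals are admissible. Suppose that there is $\vartheta$ such that, for every schedule making the window clean,*

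$$
\Big|\mathbb E_0\big[e^{i\lambda A}\cos\Phi\mid\text{schedule}\big]-\tfrac12e^{i\vartheta}\Big|\le\tfrac1{20}. \tag{B4}
$$

*Then $|\mathbb E_1e^{i\lambda A}-\mathbb E_0e^{i\lambda A}|>1/12$.*

*Proof.* The field is a translation-covariant function of a stationary marked point process, so it is strictly stationary. Its power is finite because the amplitudes used below have finite variance.

Generate the starts from Poisson proposals of rate $1/T$, accepting those that come at least $2T$ after the last start. Run two copies with independent pasts and common future proposals and amplitudes. Both accept the first proposal that ends a wait of at least $2T$, and they agree from a time $w$ later. By Wald's identity this takes mean time $e^2T+w$. The coupling inequality gives

$$
\tau_{\rm dep}\le4T(1+e^2+w/T)\le34T .
$$

Given the schedule, the difference of the two expectations is the conditional expectation in (B4). It has modulus at most one and vanishes unless a pulse meets the window. By Campbell's formula, its mean is $1/(3n)$ times its integral over the pulse start, averaged over the neighboring gaps.

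The contributing starts have measure at most $1.05n$, and those giving full capture have measure at least $0.95n$. For fixed gaps, the starts at which a cluster is cut lie in a 1-periodic set of measure at most $6w=0.03$ per period. Clean starts thus have measure at least $0.92n$, and the others at most $0.13n$. The difference has modulus at least $(0.45\cdot0.92-0.13)/3>1/12$. ∎

### 2. A classical representation of one round

For Theorem 2, take independent $b_k\sim\mathcal{CN}(0,\sigma^2)$ and $y_k\sim\mathcal{CN}(0,s)$ with $s\ge4$, and set

$$
\alpha_k=b_k+y_k,\qquad \phi_k=\lambda|b_k|^2+2\lambda\operatorname{Re}(\bar b_ky_k)+\phi_* .
$$

Define

$$
\mu=\mathbb E_0e^{i\phi_k},\qquad
\kappa=\frac{\lambda^2\sigma^2}{1-s^{-2}},\qquad
q=\frac1{1+(1-2/s)\kappa},
$$

and assume $\kappa\le1$.

We first study an *aligned model*. There are $N$ successive pulses at known positions, each placing its amplitudes in $m$ distinct signal bins. Every other bin receives independent $\mathcal{CN}(0,1)$ noise. Known additional displacements are allowed, since the receiver can undo them.

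In a signal bin put $v=i\lambda b/\sqrt{1-s^{-2}}$, so that $v\sim\mathcal{CN}(0,\kappa)$. For a label $\ell\in\{0,\pm1\}$ we have

$$
\mathbb E_y\big[e^{2i\ell\lambda\operatorname{Re}(\bar by)}\rho_y\big]
=e^{\ell^2|v|^2/s}\int dz\,\operatorname{Tr}\big(\rho\,\Theta[-\ell v]_z\big)\,\Theta[\ell v]_z . \tag{B5}
$$

To check this, note that $\rho\mapsto\int\operatorname{Tr}(\rho Y_z)Y'_z\,dz$ multiplies $\chi_\rho(u)$ by $\chi_Y(-u)\chi_{Y'}(u)$. By (B1), both sides of (B5) have the multiplier $\exp(-s|u+i\ell\lambda b|^2)$. For $\ell=0$, this is a measure-and-prepare form of the Gaussian noise channel [21].

Write $D(v)=e^{i\hat\theta}$. In the state $\Theta$, the quadrature $\hat\theta$ has law $\mathcal N(0,s|v|^2)$. Its spectral resolution gives normalized states $\pi_{v,\theta}\propto\Theta^{1/2}|\theta\rangle\langle\theta|\Theta^{1/2}$ with

$$
\Theta[\ell v]=\mathbb E_{\theta\sim\mathcal N(0,s|v|^2)}\big[e^{i\ell\theta}\pi_{v,\theta}\big].
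$$

Under $\mathsf P_0$, a round with input $\rho$ can therefore be simulated in three steps.

1. Apply the instrument with Kraus operators $\Theta^{1/2}D(z_j)^\dagger$ to each bin. Call the normalized remaining state $\rho^z$.
2. Draw $b_j$, and then $\theta_j\sim\mathcal N(0,s|v_j|^2)$, independently of $z$ and across bins.
3. Give the receiver the product of the states $\pi_{v_j,\theta_j}$, displaced by $z_j+b_j$.

Bins without signal are treated with $s=1$ and label zero, which means heterodyning and preparing a coherent state. For labels $\ell=(\ell_j)$ on the signal bins of the round, define

$$
G(\ell)=\chi_{\rho^z}\big((-\ell_jv_j)_j\big)\prod_j\exp\!\Big[\frac{\ell_j^2|v_j|^2}{s}+i\ell_j\big(\theta_j+\lambda|b_j|^2+\phi_*\big)\Big].
$$

By (B5), weighting the physical output by $\prod_je^{i\ell_j\phi_j}$ gives the same operator as weighting the simulated output by $G(\ell)$. Also $G(0)=1$ and $G(-\ell)=\overline{G(\ell)}$.

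**Lemma 2.** *For every input state, if $\ell$ has $k_+$ entries $+1$ and $k_-$ entries $-1$, then*

$$
\mathbb E\,G(\ell)=\mu^{k_+}\bar\mu^{k_-},\qquad
\big|\mathbb E\,G(\ell)\overline{G(\ell')}\big|\le q^{|\operatorname{supp}\ell\,\cup\,\operatorname{supp}\ell'|}. \tag{B6}
$$

*In particular, $|\mu|\le q$.*

*Proof.* The first formula is the trace of the operator identity just stated.

For the second, fix $z$ and average over $\theta$. The modulus is then at most

$$
\mathbb E_v\Big[|\chi_{\rho^z}(-\ell v)|\,|\chi_{\rho^z}(-\ell'v)|\prod_je^{-x_j|v_j|^2}\Big],
\qquad x_j=\frac s2(\ell_j-\ell_j')^2-\frac{\ell_j^2+\ell_j'^2}s .
$$

By Cauchy–Schwarz and symmetry, it suffices to bound the same average with $|\chi_{\rho^z}(-\ell v)|^2$ in place of the two moduli. We use two copies of the state, in the spirit of the overlap estimate of Ref. [6]. This average is the expectation in $\rho^z\otimes\rho^z$ of

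$$
\bigotimes_j\mathbb E\big[e^{-x_j|v_j|^2}D(-\ell_jv_j)\otimes D(\ell_jv_j)\big].
$$

The Gaussian weight has mean $1/(1+x_j\kappa)$ and changes the variance of $v_j$ to $\kappa/(1+x_j\kappa)$. A beam splitter turns $D(-v)\otimes D(v)$ into $D(\sqrt2v)\otimes\mathbb I$. By (B2), factor $j$ therefore has norm

$$
\frac1{1+(\ell_j^2+x_j)\kappa}.
$$

This equals $1$ if $\ell_j=\ell'_j=0$, and it equals $q$ if $\ell_j=\ell_j'\neq0$. If $\ell_j\ne\ell_j'$, then $x_j\ge s/2-2/s\ge1$, so it is at most $q$. ∎

### 3. Accumulating rounds under feedback

**Proposition 1.** *In the aligned model, the two record laws of any idler-free protocol with collective readout satisfy*

$$
\mathrm{TV}\le\tfrac12\sqrt{(1+20\delta)^{N+1}-1},\qquad \delta=q^m .
$$

*Proof.* Give all signal bins of pulse $e$ a common label $\ell_e$, and define on the simulation

$$
L=\sum_{\ell\in\{0,\pm1\}^N}2^{-\sum_e|\ell_e|}\prod_{\text{rounds}}G(\ell).
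$$

For a fixed record the inputs are fixed, and the probability of the record is linear in the output of each round. This remains true when the receiver stores outputs between rounds. Expanding $\prod_e(1+\cos\Phi_e)$ therefore gives $\mathbb E_1f=\mathbb E[fL]$ and $\mathbb E_0f=\mathbb Ef$ for every bounded function $f$ of the record.

The variable $L$ is real with mean one, though it need not be positive. Hence $\mathrm{TV}\le\frac12\sqrt{\mathbb EL^2-1}$.

A round may end in the middle of a pulse, so we track that pulse separately. After any round, let $d$ be the first unfinished pulse and $k$ the number of its signal bins not yet probed. Form the sum defining $L$ over $\ell_1,\dots,\ell_{d-1}$ and the rounds so far. Call its value $U$ for $\ell_d=0$ and $V$ for $\ell_d=1$. Then $U$ is real, and the value for $\ell_d=-1$ is $\bar V$. Put

$$
\Psi=U^2+2U\operatorname{Re}(\mu^kV)+3q^k|V|^2\ \ge\ \tfrac12U^2+q^k|V|^2 .
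$$

Initially $U=V=1$ and $\Psi\le1+5\delta$. Once all pulses are finished we set $V=0$, so that $\Psi=L^2$.

Condition on the past, which fixes the next round, and mark new values by primes. There are two cases.

*The round finishes no pulse.* If it probes $l$ signal bins, then $U'=U$ and $V'=VG$, with $\mathbb EG=\mu^l$ and $\mathbb E|G|^2\le q^l$. Thus $\mathbb E\Psi'\le\Psi$.

*The round finishes $M\ge1$ pulses and probes $l<m$ signal bins of the next.* Expand $\Psi'$ as a sum over pairs of labelings. The terms of $U'^2$ in which only pulse $d$ may carry nonzero labels contribute

$$
\mathbb E\big(U+\operatorname{Re}VG\big)^2\le U^2+2U\operatorname{Re}(\mu^kV)+q^k|V|^2\le\Psi .
$$

We bound all other terms by (B6), which factorizes over pulses. Summed over their pairs of labels, the factors are:

- $S=U^2+q^k(2|U||V|+|V|^2)\le4\Psi$ for pulse $d$;
- $1+3\delta$ for each of the other $M-1$ finished pulses;
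- $1+2|\mu|^{m-l}q^l+3q^{m-l}q^l\le1+5\delta$ for the next pulse, from the three terms of $\Psi'$.

The terms already treated account for $S$ in this product. Therefore

$$
\mathbb E\Psi'\le\Psi+4\Psi\big[(1+5\delta)^M-1\big]\le(1+20\delta)^M\,\Psi .
$$

It follows that $\Psi\,(1+20\delta)^{-\#\{\text{finished pulses}\}}$ is a supermartingale. The number of rounds is bounded, so $\mathbb EL^2\le(1+20\delta)^{N+1}$. ∎

### 4. Proof of Theorem 2

Choose

$$
s=8/\gamma,\qquad \lambda^2\sigma^2=(1-\gamma/4)K/m .
$$

Below, $o(1)$ refers to $c\to0$ at fixed $\gamma$. In this limit $K\to\infty$, while $\lambda^2\sigma^2$ and $\lambda^2n$ are $o(1)$.

*Membership in the class.* Under $\mathsf P_0$ and given the schedule, the window is a centered circular Gaussian vector. Distinct signal slots meet distinct bins, and $O(n)$ fillers meet the window. Its covariance $\Sigma$ therefore satisfies

$$
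\operatorname{Tr}\Sigma\le m(\sigma^2+s)+O(n),\qquad \|\Sigma\|\le\sigma^2+s+O(n).
$$

Consequently,

$$
\log\mathbb E_0\big[e^{\lambda^2W}\mid\text{schedule}\big]\le\frac{\lambda^2\operatorname{Tr}\Sigma}{1-\lambda^2\|\Sigma\|}\le(1-\gamma/4+o(1))K .
$$

Under $\mathsf P_1$ the expectation is at most twice as large. Both signals satisfy (1) for small $c$.

*Separation.* In a clean window, the $n-m$ bins without signal each contain two fillers and carry independent $\mathcal{CN}(0,4)$ displacements. The signal bins carry the $\alpha_k$, with at most two extra fillers in each of the first and last. With $\vartheta=\lambda[ms+4(n-m)]-m\phi_*$, we obtain

$$
\big(\mathbb E_0|\lambda W-\Phi-\vartheta|^2\big)^{1/2}=O(\lambda s\sqrt n+\lambda\sigma)=o(1).
$$

Averaging over $y$ first gives $|\mathbb E_0e^{2i\Phi}|\le(1+4s\lambda^2\sigma^2)^{-m}=o(1)$. Since $e^{i\Phi}\cos\Phi=(1+e^{2i\Phi})/2$, condition (B4) holds, and Lemma 1 gives the gap $1/12$.

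*Pulses that cross bin boundaries.* Reveal the schedule. In each pulse, either all signal slots are cut by bin boundaries or none is. In every bin without a whole signal slot, select a whole filler and split its amplitude into two independent $\mathcal{CN}(0,1)$ parts. We pass from $\mathsf P_1$ to $\mathsf P_0$ in two steps.

First change the law of the cut pulses. Together with the first filler parts, a cut amplitude enters its two bins as

$$
(f,1-f)\,\alpha+\mathcal{CN}(0,\mathbb I_2),\qquad 0<f<1 .
$$

Since $f^2+(1-f)^2\le1$, this can be generated from $\alpha+\mathcal{CN}(0,1)$ by scaling and adding independent noise. The latter variable is the record of vacuum heterodyne detection in the aligned model. Proposition 1 therefore bounds the TVD of this step.

Next change the law of the uncut pulses. Condition on everything except their amplitudes and the second filler parts. What remains is the aligned model, so Proposition 1 applies again.

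*Acquisition time.* The total TVD is at most $\sqrt{e^{20\delta(N+1)}-1}$. Reaching $1/3$ requires $N+1\ge1/(200\delta)$. Moreover,

$$
\log(1/\delta)=m\log\big[1+(1-\gamma/4)\kappa\big]\ge(1-\gamma/2-o(1))K .
$$

By (B3), $T_{\rm tot}\ge Te^{(1-\gamma)K}$ for small $c$. An estimate of accuracy $1/25$ distinguishes the two signals, and Theorem 1(a) at $r=0$ gives the matching upper bound. ∎

### 5. The contrast transmitted by one bin

Call a countable family of probe vectors $(e_o)$ *subnormalized* if $\sum_o|e_o\rangle\langle e_o|\le\mathbb I$. For integrable $h$, define

$$
\|h\|_{\rm loc}=\sup\sum_o\big\|\langle e'_o|(\Lambda_h\otimes\mathrm{id})(Z)|e_o\rangle\big\|_1 .
$$

The supremum is over pairs of subnormalized families and over operators $Z$ on the probe and a memory with $\|Z\|_1\le1$. This quantity has three properties.

- It bounds the trace norm left after $\Lambda_h$ and any POVM on the output. To see this, decompose the effects into rank-one terms. For continuous outcomes, take the supremum over finite partitions.
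- It is at most $\|h\|_1$. Indeed, $\sum_o\|\langle e_o'|Z|e_o\rangle\|_1\le\|Z\|_1$, by Cauchy–Schwarz for rank-one $Z$ and then by convexity.
- It is invariant under translations, under $SL_2(\mathbb R)$, and under multiplication of $h$ by $e^{i\omega(\cdot,u)}$. The first two are implemented by unitaries, and the last replaces $\Lambda_h(Z)$ by $D(u)\Lambda_h(D(-u)Z)$.

**Lemma 3.** *Let $\Gamma$ be a linear map on $M\times M$ matrices with $\|\Gamma(Y)\|_2\le\eta\|Y\|_2$ for all $Y$. For subnormalized families in $\mathbb C^M$ and any memory,*

$$
\sum_o\big\|\langle e'_o|(\Gamma\otimes\mathrm{id})(Z)|e_o\rangle\big\|_1\le M^{3/4}\eta\,\|Z\|_1 .
$$

*Proof.* It suffices to take $Z=|\psi\rangle\langle\psi'|$, with unit vectors whose reduced probe states are $\rho$ and $\rho'$. Let $F_o=|e_o\rangle\langle e_o'|$, and let $\Gamma^{\mathsf T}$ be the transpose of $\Gamma$ for the trace pairing. By Hölder's inequality, term $o$ is

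$$
\|\rho'^{1/2}\Gamma^{\mathsf T}(F_o)\rho^{1/2}\|_1\le\|\mathcal T(F_o)\|_2,
\qquad \mathcal T(Y):=\rho'^{1/4}\Gamma^{\mathsf T}(Y)\rho^{1/4}.
$$

As an operator on Hilbert–Schmidt space, $\mathcal T$ has Schatten 4-norm at most $\eta\|\rho'^{1/4}\|_4\|\rho^{1/4}\|_4=\eta$.

Put $w_o=\|e_o\|\|e_o'\|$, so that $\sum_ow_o\le M$. On Hilbert–Schmidt space, let $\mathcal F=\sum_ow_o^{-1}|F_o)(F_o|$, omitting zero terms. Then $\operatorname{Tr}\mathcal F\le M$. Also $0\le\mathcal F\le\mathbb I$, because

$$
\sum_o\frac{|\langle e_o|Y|e_o'\rangle|^2}{w_o}\le\sum_o\|Ye_o'\|\,\|Y^\dagger e_o\|\le\|Y\|_2^2 .
$$

Thus $\|\mathcal F\|_2\le M^{1/2}$, and two applications of Cauchy–Schwarz give

$$
\sum_o\|\mathcal T(F_o)\|_2\le M^{1/2}\big(\operatorname{Tr}\mathcal T^\dagger\mathcal T\mathcal F\big)^{1/2}\le M^{3/4}\eta .\qquad∎
$$

**Lemma 4.** *Let $h_R$ be supported in $|\alpha|=O(R)$, with*

$$
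\|h_R\|_1\le1,\qquad\|\nabla h_R\|_1=O(R),\qquad\|\hat h_R\|_\infty=O(R^{-2}).
$$

*Then $\|h_R\|_{\rm loc}=O(R^{-1/10})$ as $R\to\infty$.*

*Proof.* The probe may have any energy, so we first localize it in phase space. Let $\Theta$ have parameter $s=R^{11/5}$, and let $P$ project onto the first $M=\lceil R^{12/5}\rceil$ Fock states.

The channel $Z\mapsto\int(\Theta^{1/2})_zZ(\Theta^{1/2})_z\,dz$ applies a random displacement with density $|\chi_{\Theta^{1/2}}|^2$. This density is Gaussian, with variance $s-\sqrt{s^2-1}\le1/s$. Convolving $h_R$ with it changes $h_R$ by $O(R/\sqrt s)=O(R^{-1/10})$ in $L^1$. The convolved map is

$$
Z\mapsto\int d\alpha\,h_R(\alpha)\int dz\;Y_zZY_z^\dagger,\qquad Y=D(\alpha)\Theta^{1/2}.
$$

Replace $Y$ by $Y'=PD(\alpha)P\Theta^{1/2}$. Markov's inequality for the photon number gives

$$
\|Y-Y'\|_2\le2\sqrt{(s+|\alpha|^2)/M}=O(R^{-1/10}).
$$

For any Hilbert–Schmidt operator $Q$ and any probe–memory vector $\psi$, we have $\int\|Q_z\psi\|^2dz=\|Q\|_2^2\|\psi\|^2$. The replacement therefore changes the output by at most $2\sup_\alpha\|Y-Y'\|_2\,\|Z\|_1$ in trace norm.

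The resulting map is $Z\mapsto\int dz\,D(z)\Gamma(Z^{(z)})D(z)^\dagger$, where

$$
Z^{(z)}=P\Theta^{1/2}D(z)^\dagger ZD(z)\Theta^{1/2}P,\qquad \Gamma=P\Lambda_{h_R}(\cdot)P .
$$

Here $\int\|Z^{(z)}\|_1dz\le\|Z\|_1$. By the isometry $Y\mapsto\chi_Y$, the map $\Gamma$ satisfies the hypothesis of Lemma 3 with $\eta=\|\hat h_R\|_\infty$. For each $z$, apply that lemma to the families $PD(z)^\dagger e_o$ and $PD(z)^\dagger e_o'$. The contribution is $O(M^{3/4}R^{-2})=O(R^{-1/5})$. ∎

### 6. Proof of Theorem 3(a)

*Choice of the amplitude law.* We need a large region on which $g$ is curved in both directions. To find one, we minimize a norm over squeezing transformations, following an idea of Kempf and Ness [22].

Pick $\alpha_*$ with $\det\nabla^2g(\alpha_*)\ne0$, and let $\tilde g$ be $g(\alpha_*+\cdot)$ minus its affine part. Fix a norm on polynomials of degree at most $\deg g$. For every $S\in SL_2(\mathbb R)$, the Hessian of $\tilde g(RS\,\cdot)$ at zero has determinant $R^4\det\nabla^2g(\alpha_*)$. Hence $\|\tilde g(RS\,\cdot)\|\ge c_0R^2$ for some $c_0>0$.

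Choose $S_R$ so that $N_R=\|\tilde g(RS_R\,\cdot)\|$ is at most twice the infimum over $S$, and put $g_R=\tilde g(RS_R\,\cdot)/N_R$. Along a sequence $R\to\infty$, these polynomials converge to some $g_\infty$. The limit has no affine part and satisfies $\|g_\infty\circ S\|\ge1/2$ for all $S$.

A polynomial in one quadrature with no constant term can be squeezed to zero, so $g_\infty$ is not of this kind. By the cylinder theorem, its Hessian is invertible at some point. On a small disc around that point, and for large $R$ in the sequence,

$$
|\nabla g_R(x+y)-\nabla g_R(x)|\ge c_1|y| . \tag{B7}
$$

Let $x$ have a smooth density $p$ supported in this disc, and set

$$
\alpha=\alpha_*+RS_Rx,\qquad \lambda_0=\frac{c_0}{25\Delta},\qquad
\lambda=\frac{\lambda_0R^2}{N_R}\le\frac1{25\Delta},\qquad \phi=\lambda g(\alpha)+\phi_* .
$$

Let $h$ be the density of $\alpha$ multiplied by $e^{i\phi}$. By the invariances of Sec. 5, $\|h\|_{\rm loc}=\|h_R\|_{\rm loc}$, where

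$$
h_R(\alpha)=R^{-2}p(\alpha/R)\,e^{i\lambda_0R^2g_R(\alpha/R)} .
$$

The support and gradient conditions of Lemma 4 are immediate. The Fourier condition follows from the usual differencing argument [23]. Uniformly in $u$,

$$
|\hat h_R(u)|^2\le\int dy\,\Big|\int dx\;p(x+y)p(x)\,e^{i\lambda_0R^2[g_R(x+y)-g_R(x)]}\Big| .
$$

All $x$-derivatives of the bracket are $O(|y|)$. By (B7), three integrations by parts bound the inner integral by $O((1+R^2|y|)^{-3})$. Thus $|\hat h_R|^2=O(R^{-4})$.

By Lemma 4, we can fix $R$, independently of $n$, so that $\|h\|_{\rm loc}\le\epsilon:=2^{-81}$. Take $\zeta_k$ uniform on a disc so large that its density $p_\zeta$ satisfies

$$
\|p_\zeta(\cdot-f\alpha)-p_\zeta\|_1\le\epsilon
$$

for all $f\in[0,1]$ and all $\alpha$ in the support of $h$. The field is then bounded by a constant $\xi_{\max}$ independent of $n$.

*Separation.* In a clean window the guards cancel, and $\lambda A=\Phi-m\phi_*$ exactly. Also $|\mathbb E_0e^{2i\Phi}|=|\mathbb E_0e^{2i\phi}|^m\to0$, since $\phi$ has no atoms. Condition (B4) therefore holds for large $n$. The function $e^{i\lambda A}$ is $\lambda$-Lipschitz in $A$, so by Lemma 1 the Wasserstein distance exceeds $1/(12\lambda)>2\Delta$.

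*Distinguishability.* Reveal the schedule, and change the pulses from $\mathsf P_0$ to $\mathsf P_1$ one at a time. Condition on the amplitudes of all other pulses. One change adds to the record law the real part of a complex measure, obtained by weighting the changed pulse with $\prod_ke^{i\phi_k}$.

Describe the weighted protocol by a family of memory operators indexed by the record, normed by the sum of their trace norms. No physical step increases this norm. The triples of the pulse are independent under $\mathsf P_0$ and meet disjoint bins, so their weighted averages act one after another. Each multiplies the norm by at most $2\epsilon$:

- If the signal slot lies in one bin, condition on $\zeta$. That bin is displaced by $\alpha$ plus a constant, which gives the factor $\|h\|_{\rm loc}\le\epsilon$.
- If the signal slot is cut, the two bins receive $X=f\alpha+\zeta$ and $\alpha-X$. The weighted density $h(\alpha)p_\zeta(X-f\alpha)$ is within $\epsilon$ of $h(\alpha)p_\zeta(X)$ in $L^1$. For the latter, conditioning on $X$ reduces the second bin to the previous case.

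The total TVD is at most $\frac12N(2\epsilon)^m\le\frac12N2^{-n}$ for $n\ge80$. Reaching $1/3$ requires $N\ge\frac23\,2^n$, and (B3) gives $T_{\rm tot}\ge2^nT$. ∎
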